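# A Short Proof of the Convergence and Comparison Theorems for Algorithms Modeled by Point-to-Set Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Tishyadhigama, Polak and Klessig compared ten sets of conditions on a point-to-set map and a real cost function on a first countable Hausdorff space. They proved that one set forces all accumulation points of the iteration to be desirable, that the other nine imply it, and that several implications reverse under additional hypotheses. We give a shorter proof of all these statements with no added assumptions. The conditions are rewritten as inequalities among four extended real numbers, after which most of the implications can be read off. The convergence argument also covers time varying maps, provided the decrease condition holds along every subsequence of sufficiently late times. A three-point example shows that this proviso cannot simply be omitted.

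## 1. Introduction

Many convergence proofs in optimization rest on a general theorem about an iteration $z_{k+1}\in A(z_k)$ that decreases a cost $c$. Such theorems were given by Polyak [7], Zangwill [8], Polak [6], G. Meyer [3] and R. Meyer [5]; related conditions appear in [2] and [4]. Tishyadhigama, Polak and Klessig [1] placed ten sets of conditions, called C1–C10 below, in one framework. Their main result has two parts: C1 is sufficient for convergence [1, Theorem (3.5)], and the ten sets are related as in Figure 1, so that each implies C1.

Our purpose is to prove both parts by one device. Given $x_i$ tending to an undesirable point and $y_i\in A(x_i)$, we pass to a subsequence along which the costs have limits, *possibly infinite*. The boundedness and decrease clauses of C1 then merge into the single inequality
$$\inf_i c(y_i)<\lim_i c(x_i).$$
Along a run of the algorithm the two sides are equal, which proves convergence. The other conditions yield visibly stronger inequalities.

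The convergence proof in [1] is already short. Ours retains its monotonicity mechanism, but no longer has to obtain a finite limit on a subsequence and transfer it to the whole run by a lemma. The larger saving is in the comparison. Five separate constructions of sequences approaching a point, in [1, (3.14), (3.19), (3.26), (3.32), (3.48)], are replaced by one. The estimates in [1, (3.39)] and the second compactness argument in [1, (3.48)] disappear. We know of no shorter proof of the full comparison.

Several ingredients are borrowed. Comparing the limits of $c(x_i)$ and $c(y_i)$, when both are finite, is the idea of R. Meyer's conditions C2. Lemma (2.4) is the usual sequential criterion for semicontinuity, adapted to pairs of points. From [1] we keep the choice of successors in (3.3), the decrease bounds and summable subsequence in (3.9) and (3.13), the openness observation in (3.13), and the maximizing sequence in (3.21). No result of [1] is assumed. References to [1] are to the 1977 memorandum, and authors' names attached to conditions refer to the versions formulated there.

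Section 2 sets up the device, and Section 3 proves the main result. Section 4 treats time varying maps, and the Appendix contains the counterexample.

## 2. Framework and Preliminaries

**(2.1) Definition:** Let $\Omega$ be a first countable topological space; the Hausdorff axiom will not be needed. Fix a set $\Delta\subset\Omega$ of *desirable points*, a function $c:\Omega\to\mathbb R$, and nonempty sets $A(x)\subset\Omega$ for $x\in\Omega$. A *step* is a pair $(x,y)$ with $y\in A(x)$. A *run* is a sequence with $z_{k+1}\in A(z_k)$ for all $k$. The algorithm is *convergent* if no run has an accumulation point outside $\Delta$.

A property of steps holds *near* $w$ if it holds for all steps $(x,y)$ with $x$ in some neighborhood of $w$. The pair $(c,A)$ is *locally uniformly monotonic* at $w$ if, for some $\varepsilon>0$, we have $c(x)-c(y)\ge\varepsilon$ near $w$. □

**(2.2) Convention:** All ten sets of conditions include the requirement
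$$c(y)\le c(x)\quad\text{for every step with }x\in\Delta.$$
We assume it throughout Section 3. The letter $z$ always denotes a point outside $\Delta$, and a condition mentioning $z$ is imposed at every such point. □

**(2.3) Definition:** A *test* at $z$ is a sequence of steps $(x_i,y_i)$ with $x_i\to z$ for which
$$p=\lim c(x_i),\qquad q=\lim c(y_i),\qquad r=\lim\,[c(x_i)-c(y_i)]$$
exist in $[-\infty,+\infty]$. We also put $s=\inf_i c(y_i)$. □

By compactness of $[-\infty,+\infty]^3$, every sequence of steps with $x_i\to z$ has a subsequence that is a test. Every test satisfies $s\le q$ and $s<+\infty$. Also, $r=p-q$ unless $p$ and $q$ are the same infinity.

**(2.4) Lemma:** Fix $z$ and $t\in\mathbb R$. In each row, the property holds if and only if every test at $z$ satisfies the inequality. (The last column is used in the proof.)

| | Property | Inequality | Witness of failure |
|---|---|---|---|
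| (a) | $c$ is locally bounded below at $z$ | $p>-\infty$ | $c(x_n)<-n$ |
| (b) | $c$ is lower semicontinuous at $z$ | $p\ge c(z)$ | $c(x_n)<c(z)-\varepsilon$ |
| (c) | $(c,A)$ is locally uniformly monotonic at $z$ | $r>0$ | $c(x_n)-c(y_n)<1/n$ |
| (d) | $c(y)<t$ near $z$ | $s<t$ | $c(y_n)\ge t$ |
| (e) | for each $\varepsilon>0$, $c(y)\le t+\varepsilon$ near $z$ | $q\le t$ | $c(y_n)>t+\varepsilon$ |

**Proof:** Each property gives its inequality because $x_i$ eventually lies in any neighborhood of $z$. Conversely, let $U_1\supset U_2\supset\cdots$ be a neighborhood base at $z$. If the property fails, there are steps $(x_n,y_n)$ with $x_n\in U_n$ as in the last column, with a fixed $\varepsilon>0$ in (b) and (e). Any test extracted from them violates the inequality. □

## 3. Sufficiency and Comparison of the Conditions

We first prove convergence under C1; this does not use Lemma (2.4). We then take the remaining conditions in the order of [1]. A *test form* of a set of conditions is an equivalent statement required of every test at every $z$.

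**(3.1) Conditions C1** ([1, (3.3)]):

(i) $c$ is locally bounded below at $z$.

(ii) If $x_i\to z$ and $c(x_i)\to p\in\mathbb R$, then for some $N$ every $y\in A(x_N)$ has $c(y)<p$.

**(3.2) Theorem:** Under C1 the algorithm is convergent.

**Proof:** Every test has $s<p$, since (i) excludes $p=-\infty$, (ii) covers finite $p$, and the case $p=+\infty$ is trivial. For constant tests this says that steps from outside $\Delta$ lower the cost, so by (2.2) the costs along a run are nonincreasing. If a run accumulated at $z\notin\Delta$, its steps $(z_k,z_{k+1})$ would therefore contain a test with $s=\inf_k c(z_k)=p$, which is impossible. □

**(3.3) Lemma:** C1 has the test form $\boxed{s<p}$.

**Proof:** One direction was just shown. Conversely, $s<p$ forces $p>-\infty$, so (2.4a) gives (i). If (ii) failed, we could choose $y_i\in A(x_i)$ with $c(y_i)\ge p$ for all $i$, and extract a test with $s\ge p$. □

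**(3.4) Conditions C2** (R. Meyer; [1, (3.8)]):

(i) $c$ is locally bounded below at $z$.

(ii) If $x_i\to z$, $y_i\in A(x_i)$, and $c(x_i)$, $c(y_i)$ have finite limits $p$, $q$, then $q<p$.

The test form is $\boxed{q<p\ \text{ or }\ p=+\infty}$. Indeed, this gives (ii) directly and (i) by (2.4a). Conversely, (ii) for constant sequences and (2.2) show that no step raises the cost, so $q\le p$. Equality is excluded at $-\infty$ by (i), and at finite values by (ii).

**(3.5) Theorem:** C2 implies C1.

**Proof:** Either $s\le q<p$ or $s<+\infty=p$. □

**(3.6) Conditions C3** (G. Meyer; [1, (3.13)]): At $z$, the function $c$ is locally bounded below and $(c,A)$ is locally uniformly monotonic.

By (2.4a,c), the test form is $\boxed{p>-\infty\ \text{ and }\ r>0}$.

**(3.7) Theorem:** C3 implies C2. The converse holds if $c$ is locally bounded.

**Proof:** For finite $p$, the inequalities $r>0$ and $q<p$ are equivalent. If $c$ is locally bounded, $p$ is always finite. □

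Call $\delta:\Omega\to[0,\infty)$ a *decrease bound* if $\delta(x)\le c(x)-c(y)$ for every step. Along a test with $r\le0$, any decrease bound satisfies $\delta(x_i)\to0$.

**(3.8) Conditions C4** ([1, (3.18)]):

(i) $c$ is locally bounded below at $z$.

(ii) There is a decrease bound $\delta$ with $\sum_i\delta(x_i)=\infty$ whenever $x_i$ converges to a point outside $\Delta$.

**(3.9) Theorem:** C4 and C3 are equivalent.

**Proof:** Under C4, a test with $r\le 0$ would have a subsequence along which $\delta$ is summable, contrary to (ii). Under C3 and (2.2),
$$d(x)=\inf\{c(x)-c(y):y\in A(x)\}$$
is a decrease bound that is bounded away from zero on a neighborhood of each $z$. Hence it satisfies (ii). □

**(3.10) Conditions C5** (Polak; [1, (3.23)]):

(i) Either $c$ is lower semicontinuous at all points outside $\Delta$, or $c$ is bounded below on $\Omega$.

(ii) $(c,A)$ is locally uniformly monotonic at $z$; equivalently, every test has $r>0$.

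**(3.11) Theorem:** C5 implies C3. The converse holds if $c$ is lower semicontinuous.

**Proof:** Either alternative in (i) bounds $c$ below locally at $z$. For the converse, the added hypothesis supplies (i). □

**(3.12) Conditions C6** (R. Meyer; [1, (3.25)]):

(i) Clause (i) of C5 holds.

(ii) There is a decrease bound $\delta$ whose zeros lie in $\Delta$, such that $x_i\to x\in\Omega$ and $\delta(x_i)\to0$ imply $\delta(x)=0$.

**(3.13) Theorem:** C6 implies C5. The converse holds if $\Delta$ is closed, and in particular if $\Delta$ is exactly the set where local uniform monotonicity fails.

**Proof:** Under C6, a test with $r\le0$ would give $\delta(z)=0$, although $z\notin\Delta$.

For the converse, take $d$ from (3.9), and put $\delta=d$ off $\Delta$ and $\delta=0$ on $\Delta$. Since $\Delta$ is closed, $\delta$ is still bounded away from zero on a neighborhood of each $z$. Thus $x_i\to x$ and $\delta(x_i)\to0$ force $x\in\Delta$, which is the zero set of $\delta$. Finally, the set where local uniform monotonicity holds is open by its definition. □

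**(3.14) Conditions C7** (G. Meyer; [1, (3.31)]): $c$ is lower semicontinuous at $z$, and $c(y)<c(z)$ near $z$.

By (2.4b,d), the test form is $\boxed{s<c(z)\le p}$.

**(3.15) Theorem:** C7 implies C1. The converse holds if $c$ is continuous.

**Proof:** The test form contains $s<p$, and reduces to it when $p=c(z)$. □

**(3.16) Conditions C8** ([1, (3.38)]):

(i) $c$ is lower semicontinuous at $z$.

(ii) For some $\gamma(z)>0$, every $y\in A(z)$ has $c(y)\le c(z)-\gamma(z)$.

(iii) For each $\varepsilon>0$ there is $\bar y\in A(z)$ such that $c(y)\le c(\bar y)+\varepsilon$ near $z$.

Put $m(z)=\sup c(A(z))$. Clause (ii) says that $m(z)<c(z)$. Given this, (iii) is property (2.4e) with $t=m(z)$, since $c(\bar y)$ is at most $m(z)$ and can be chosen arbitrarily close to it. With (2.4b), the test form is therefore $\boxed{q\le m(z)<c(z)\le p}$.

**(3.17) Theorem:** C8 implies both C7 and C5.

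**Proof:** We have $s\le q<c(z)\le p$ and $r=p-q>0$, and $c$ is lower semicontinuous outside $\Delta$. □

**(3.18) Conditions C9** (Polyak; [1, (3.44)]): $A(x)=\{a(x)\}$ for all $x$, $c$ is lower semicontinuous at $z$, $c(a(z))<c(z)$, and $c\circ a$ is upper semicontinuous at $z$.

**(3.19) Theorem:** C9 implies C8. The converse holds if $A$ is single valued.

**Proof:** For $A(x)=\{a(x)\}$, the three clauses of C8 are the last three clauses of C9. □

**(3.20) Conditions C10** (Zangwill; [1, (3.47)]):

(i) $c$ is continuous, and $c(y)<c(z)$ for all $y\in A(z)$.

(ii) If $x_i\to z$ and $y_i\in A(x_i)$, then $\{y_i\}$ is compact.

(iii) If $x_i\to z$, $y_i\in A(x_i)$ and $y_i\to y$, then $y\in A(z)$.

From (ii) we use only that $y_i$ has a convergent subsequence.

**(3.21) Theorem:** C10 implies C8.

**Proof:** In any test, a subsequence of $y_i$ tends to some $y\in A(z)$. Continuity gives $p=c(z)$ and $q=c(y)$, so $q\le m(z)$ and $q<c(z)$. Applying the last inequality to a test with $x_i=z$ and $c(y_i)\to m(z)$ gives $m(z)<c(z)$. □

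This establishes all of Figure 1. In particular, each of the ten sets implies C1, and hence convergence.

## 4. The Time Varying Case

Now let runs satisfy $z_{k+1}\in A_k(z_k)$, with a point-to-set map $A_k$ for each $k\ge0$.

**(4.1) Conditions:** There is an integer $N_1\ge0$ for which the following hold.

(i) $c$ is locally bounded below at $z$.

(ii) $c(y)\le c(x)$ whenever $x\in\Omega$, $k\ge N_1$ and $y\in A_k(x)$.

(iii) If $N_1\le k_0<k_1<\cdots$, $x_i\to z$ and $c(x_i)\to p\in\mathbb R$, then for some $N$ every $y\in A_{k_N}(x_N)$ has $c(y)<p$.

**(4.2) Theorem:** Under (4.1), all accumulation points of every run lie in $\Delta$.

**Proof:** By (ii), $c(z_k)\to p=\inf_{k\ge N_1}c(z_k)$. Suppose $z_{k_i}\to z\notin\Delta$, with $k_0\ge N_1$. Then $p$ is finite by (i), and (iii) gives $c(z_{k_N+1})<p$, a contradiction. □

**(4.3) Remark:** In place of (iii), condition (4.2)(iii) of [1] asks that, whenever $x_i\to z$ and $c(x_i)\to p\in\mathbb R$, some $N\ge N_1$ have $c(y)<p$ for all $y\in A_N(x_N)$. The proof there applies this to a subsequence while keeping the original time indices. That amounts to our (iii), which may well be the intended meaning. If the condition is imposed only on sequences indexed by all times, it is not sufficient, as the Appendix shows. Section 3 is unaffected. □

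## Appendix A - A Counterexample

**(A.1) Counterexample:** Let $\Omega=\{-1,0,1\}$ be discrete, with $\Delta=\{0\}$, $c(x)=|x|$ and
$$A_k(x)=\begin{cases}\{-x\}&\text{if }x=(-1)^k,\\ \{0\}&\text{otherwise.}\end{cases}$$
Clauses (4.1)(i) and (ii) hold with $N_1=0$. If $x_0,x_1,\ldots$ tends to $z=\pm1$, then $x_i=z$ for all large $i$, and $p=1$. For large $N$ with $(-1)^N\ne z$ we have $A_N(x_N)=\{0\}$ and $c(0)<p$. Thus the condition in Remark (4.3) holds for sequences indexed by all times. Nevertheless, $z_k=(-1)^k$ is a run, and both of its accumulation points lie outside $\Delta$. □

## References

[1] S. Tishyadhigama, E. Polak and R. Klessig, "A comparative study of several general convergence conditions for algorithms modeled by point-to-set maps," Memorandum UCB/ERL M77/78, University of California, Berkeley, 1977.

[2] P. Huard, "Extensions of Zangwill's theorem," Mathematical Programming Study, 10, 1979.

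[3] G. G. L. Meyer, "Convergence conditions for a type of algorithm model," SIAM J. Control Optim., 15, 1977, 779–784.

[4] G. G. L. Meyer, "Conditions de convergence pour les algorithmes itératifs monotones, autonomes et non déterministes," RAIRO Analyse Numérique, 11 (1), 1977, 61–74.

[5] R. R. Meyer, "A comparison of the forcing function and point-to-set mapping approaches to convergence analysis," SIAM J. Control Optim., 15, 1977, 699–715.

[6] E. Polak, "On the convergence of optimization algorithms," Rev. Française Informat. Recherche Opérationnelle, 3 (R1), 1969, 17–34.

[7] B. T. Polyak, "Gradient methods for the minimization of functionals," U.S.S.R. Comput. Math. and Math. Phys., 3, 1963, 864–878.

[8] W. I. Zangwill, *Nonlinear Programming: A Unified Approach*, Prentice-Hall, Englewood Cliffs, 1969.

---

| Implication | Converse proved when | Here | In [1] |
|---|---|---|---|
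| C1 ⇒ convergence | | (3.2) | (3.5) |
| C2 ⇒ C1 | | (3.5) | (3.9) |
| C3 ⇒ C2 | $c$ is locally bounded | (3.7) | (3.14) |
| C4 ⇒ C3 | always | (3.9) | (3.21) |
| C5 ⇒ C3 | $c$ is lower semicontinuous | (3.11) | (3.24) |
| C6 ⇒ C5 | $\Delta$ is closed | (3.13) | (3.26), (3.30) |
| C7 ⇒ C1 | $c$ is continuous | (3.15) | (3.32) |
| C8 ⇒ C7 and C5 | | (3.17) | (3.39) |
| C9 ⇒ C8 | $A$ is single valued | (3.19) | (3.45) |
| C10 ⇒ C8 | | (3.21) | (3.48) |

**Figure 1.** The implications proved in Section 3.
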